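# Stress scenario confidence regions in elliptical models: a short proof

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the theorem of Glasserman, Kang and Kang on empirical likelihood confidence regions for reverse stress tests. The market factors and the loss are jointly elliptical, with a radius that is regularly varying or becomes so after a power of it is exponentiated. We replace the asymptotic evaluation of conditional moments by one moment inequality, obtained by conditioning on the direction and integrating by parts around a circle. Least squares weights then give the chi-square limit without Lagrange multipliers or a convex hull condition. In the regularly varying case the argument needs only a tail index above two, rather than four. To pass from the conditional mean to the most likely scenario we use the conventions of the original proof: the factors are centred, the density is eventually decreasing in the radius, and the mode is taken jointly with the loss. We show that none of these can be dropped in general.

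## 1. Introduction

A reverse stress test fixes a severe loss and asks which market move would most plausibly produce it. Severe losses are rare, so an answer drawn from data needs a statement of its precision. Glasserman, Kang and Kang (2015), referred to below as GKK, supply one. They build an empirical likelihood (EL) confidence region for the mean of the market factors given a large loss, and shrink it by a factor determined by the tail. Their main theorem states that, in elliptical models, the result is an asymptotically valid confidence region for the most likely loss scenario.

The difficulty is that the sampling distribution changes with the loss level, and its spread can be of different orders in different directions. GKK transfer the tail behaviour of the radius to lower-dimensional margins. They then compute the limits of the conditional second and fourth moments through beta and gamma integrals, once for each of their two tail classes. Finally, they apply the EL theorem for triangular arrays of Owen (2001).

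Our aim is to prove the theorem without these steps. EL is affine invariant, so it is enough to bound one moment of order above two of the standardized observations. The proof rests on three observations.

1. Given the direction of the underlying spherical vector, a large loss is just a large radius. This controls the coordinate that drives the loss. The tail class of a margin never has to be identified.
2. An exact identity expresses the moments of the other coordinates through the excess loss. They need no asymptotic analysis.
3. One least squares fit bounds the EL ratio from both sides, and the bounds agree to second order.

Apart from one lemma about the radius and the value of the scaling limit, the two tail classes are treated together. We use no result of GKK and no EL theorem. The deepest outside result is Lyapunov's central limit theorem. The hypotheses are those of the original proof, set out in sections 2 and 4, except that a regularly varying radius need only have index $\nu>2$ instead of $\nu>4$.

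Several ingredients have precedents. The reduction to one coordinate and the use of sign symmetry follow GKK. Conditioning on an independent multiplier is familiar from Breiman (1965), and our estimate for the radius is the usual argument for Potter's bounds (see Resnick 2007). The identity in the second step is of Stein type; see Landsman and Nešlehová (2008) for elliptical Stein identities and Meckes and Meckes (2007) for infinitesimal rotations. When a density exists, its second-moment case is equivalent to Proposition 3.2 of Jaworski and Pitera (2017) applied to a half-line. The weights in the third step are those of Euclidean likelihood, and the opposite bound is the standard weak duality inequality for EL (see Owen 2001). Peng and Schick (2013) obtained a deterministic quadratic approximation to EL and showed that the convex hull condition is redundant. Their argument uses a separate hull lemma and estimates of the Lagrange multiplier.

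Limit laws for elliptical vectors in extremes are studied by Hult and Lindskog (2002) and Fougères and Soulier (2010), among others. A proof based on such laws would still need moment bounds. Zhou and Nolde (2024, 2025) develop further estimators of stress scenarios. We know of no earlier proof of the theorem other than that of GKK.

Section 2 describes the model and section 3 the estimator. Section 4 states the theorem, and section 5 gives the moment bounds behind it. Section 6 concludes. The proof is in appendix A. Appendix B, which the proof does not use, explains why the conventions are needed.

## 2. The most likely loss scenario

Let $\mathbf Z\in\mathbb R^d$ be the vector of factor moves and $L$ the loss. We assume that $\mathbf Y=(\mathbf Z,L)$ is elliptical:
$$
\mathbf Y=\boldsymbol\mu+\mathbf A\mathbf X,\qquad \mathbf X=R\,\mathbf S .
$$
Here $\mathbf S$ is uniform on the unit sphere of $\mathbb R^m$, with $m=d$ or $d+1$, and $R\ge0$ is independent of $\mathbf S$. The first $d$ rows of $\mathbf A$ are linearly independent and the last row is nonzero. Thus no factor is redundant and the loss is not constant. The loss may or may not be an affine function of the factors.

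Orthogonal maps preserve the law of $\mathbf X$, so we may choose coordinates in which
$$
\mathbf Z=\boldsymbol\mu_Z+\mathbf B\mathbf X,\qquad L=\mu_L+\sigma X_1, \tag{1}
$$
with $\mathbf B$ of rank $d$ and $\sigma>0$. Let $\mathbf b$ be the first column of $\mathbf B$, and put $t=(\ell-\mu_L)/\sigma$. Then $\{L\ge\ell\}=\{X_1\ge t\}$. The conditional mean is
$$
\bar{\mathbf z}(\ell)=\mathbb E[\mathbf Z\mid L\ge\ell].
$$

For the most likely loss scenario $\mathbf z^*(\ell)$ we adopt three conventions.

- **(C1)** Scenarios are measured from the centre of the distribution, so $\boldsymbol\mu_Z=\mathbf 0$.
- **(C2)** On the affine space $\boldsymbol\mu+\mathbf A\mathbb R^m$, the vector $\mathbf Y$ has a density $g(\rho(\mathbf y))$, where $\rho(\mathbf y)=\min\{\|\mathbf x\|:\boldsymbol\mu+\mathbf A\mathbf x=\mathbf y\}$ and $g$ is strictly decreasing for large arguments.
- **(C3)** $\mathbf z^*(\ell)$ is the $\mathbf Z$-part of the point that maximizes this density subject to $L\ge\ell$.

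When $L$ is an affine function of $\mathbf Z$, (C3) says that $\mathbf z^*(\ell)$ maximizes the conditional density $f(\mathbf z\mid L\ge\ell)$.

GKK do not list these conventions in their theorem, but their section A.1 uses all three. It sets the centre to zero, takes the mode to be the nearest point of the loss region, and appends $L$ to $\mathbf Z$ when $L$ is not a function of $\mathbf Z$. Without the conventions, the printed assertions about $\mathbf z^*(\ell)$ can fail (appendix B). The chi-square limit at $\bar{\mathbf z}(\ell)$ needs none of them.

## 3. Empirical likelihood for the conditional mean

For observations $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^d$, the profile EL ratio is
$$
\mathcal R(\mathbf x)=\max\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_i\mathbf z_i=\mathbf x\Big\},
$$
with $\mathcal R(\mathbf x)=0$ if no weights are feasible. It is unchanged when the same invertible affine map is applied to $\mathbf x$ and to the data. Fix $\gamma\in(0,1)$ and define $x_\gamma$ by $\mathbb P(\chi^2_d\ge x_\gamma)=\gamma$. The EL confidence region is
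$$
\mathcal C_{1-\gamma,n}=\{\mathbf x:-2\log\mathcal R(\mathbf x)\le x_\gamma\}.
$$

The following lemma lets the law of the data vary with the loss level. The symbol $\Rightarrow$ denotes convergence in distribution.

**Lemma 1.** *For each $\ell$, let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{n_\ell}$ be i.i.d. in $\mathbb R^d$ with mean zero and identity covariance. Suppose that $n_\ell\to\infty$ and $\mathbb E\|\boldsymbol\xi_1\|^q\le C$, where $q\in(2,4]$ and $C$ do not depend on $\ell$. Then the EL ratio of these data satisfies $-2\log\mathcal R(\mathbf 0)\Rightarrow\chi_d^2$ as $\ell\to\infty$.*

## 4. From the conditional mean to scenario confidence regions

### 4.1. Tail classes

A nonnegative random variable $V$ is $\mathsf{RV}(\nu)$, with $\nu>0$, if
$$
\frac{\mathbb P(V\ge vx)}{\mathbb P(V\ge v)}\to x^{-\nu}\quad\text{as }v\to\infty,\ \text{for every }x>0.
$$
As in GKK, we call $\mathbf X$ of class $\mathsf{RV}(\nu)$ if $R$ is $\mathsf{RV}(\nu)$. We call it of class $\mathsf{ERV}(\alpha,\nu)$, with $\alpha,\nu>0$, if $\exp(R^\alpha)$ is $\mathsf{RV}(\nu)$. The multivariate $t$ distribution belongs to the first class. The normal and Laplace distributions belong to the second.

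### 4.2. Scaling and coverage

We first relate the most likely scenario to the conditional mean.

**Proposition 1.** *In model (1), assume (C1)–(C3), and let $\mathbf X$ be $\mathsf{ERV}(\alpha,\nu)$, or $\mathsf{RV}(\nu)$ with $\nu>1$. For all large $\ell$,*
$$
\mathbf z^*(\ell)=\kappa_\ell\,\bar{\mathbf z}(\ell),\qquad \kappa_\ell=\frac{t}{\mathbb E[X_1\mid X_1\ge t]}>0 .
$$
*As $\ell\to\infty$, $\kappa_\ell\to\kappa$, where $\kappa=1$ in the $\mathsf{ERV}$ case and $\kappa=(\nu-1)/\nu$ in the $\mathsf{RV}$ case.*

Now take $n_\ell$ i.i.d. observations from the law of $\mathbf Z$ given $L\ge\ell$. Let $\mathcal R_\ell$ and $\mathcal C_{1-\gamma,n_\ell}$ be their EL ratio and confidence region. The next result is Theorem 1 of GKK, with $\nu>4$ relaxed to $\nu>2$.

**Theorem 1.** *In model (1), let $\mathbf X$ be $\mathsf{ERV}(\alpha,\nu)$ with $\alpha,\nu>0$, or $\mathsf{RV}(\nu)$ with $\nu>2$. Let $n_\ell\to\infty$, at any rate, as $\ell\to\infty$. Then*
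$$
-2\log\mathcal R_\ell(\bar{\mathbf z}(\ell))\Rightarrow\chi^2_d. \tag{2}
$$
*Under (C1)–(C3), with $\kappa_\ell\to\kappa$ as in Proposition 1, the statistic in (2) equals $-2\log\mathcal R_\ell(\kappa_\ell^{-1}\mathbf z^*(\ell))$ for large $\ell$, and*
$$
\mathbb P\big(\mathbf z^*(\ell)\in\kappa_\ell\,\mathcal C_{1-\gamma,n_\ell}\big)\to1-\gamma. \tag{3}
$$

## 5. Conditional moments given a large loss

Write $\mathbb P_t$, $\mathbb E_t$, $\mathbb V_t$ and $\mathrm{sd}_t$ for probability, mean, variance and standard deviation given $X_1\ge t$. Put $\|W\|_q=(\mathbb E_t|W|^q)^{1/q}$, and let
$$
\Delta=X_1-t
$$
be the excess over the threshold.

To treat both tail classes at once, we set $\alpha=0$ in the $\mathsf{RV}$ case. An exponent $q>0$ is called *admissible* if $q<\nu$ in the $\mathsf{RV}$ case. In the $\mathsf{ERV}$ case every $q>0$ is admissible. The tail assumption enters only through the following lemma.

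**Lemma 2.** *Let $\mathbf X$ be in either tail class, and let $T_r$ have the law of $r^\alpha(R/r-1)$ given $R\ge r$. For every admissible $q$, $\mathbb E[T_r^q]\to\mathbb E[T^q]<\infty$ as $r\to\infty$. Here, for $x\ge0$, $\mathbb P(T>x)$ equals $(1+x)^{-\nu}$ in the $\mathsf{RV}$ case and $e^{-\alpha\nu x}$ in the $\mathsf{ERV}$ case.*

Let $U=S_1$, so that $X_1=RU$. Given $U=u\in(0,1]$, the event $X_1\ge t$ is the event $R\ge r$ with $r=t/u$, and $X_1/t=R/r$. Since $R$ and $U$ are independent, it follows that for $t>0$,
$$
\text{under }\mathbb P_t\text{ and given }U=u,\qquad \Delta\overset{d}{=}t^{1-\alpha}u^\alpha\,T_{t/u}. \tag{4}
$$
Because $t/u\ge t$, Lemma 2 applies uniformly in $u$.

The other coordinates are tied to $\Delta$ by an exact identity.

**Lemma 3.** *Let $t>0$, $q\ge2$ and $\mathbb E[R^q]<\infty$, and suppose $\mathbb P(X_1\ge t)>0$. For $2\le j\le m$,*
$$
\mathbb E_t|X_j|^q=(q-1)\,\mathbb E_t\big[X_1\Delta\,|X_j|^{q-2}\big]. \tag{5}
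$$
*In particular, $\mathbb E_t[X_j^2]=\mathbb E_t[X_1\Delta]$.*

Together, (4) and (5) give the moment bound that Lemma 1 requires.

**Proposition 2.** *Let $\mathbf X$ be in either tail class and let $q>2$ be admissible. There is a constant $K$ such that, for all large $t$ and all $j$,*
$$
0<\|X_j-\mathbb E_tX_j\|_q\le K\,\mathrm{sd}_t(X_j)<\infty .
$$

## 6. Concluding remarks

The validity of the EL regions rests on the fact that a higher moment of the excess loss is comparable with its mean and standard deviation. Rotational symmetry passes this property to the other coordinates, and affine invariance makes their different scales irrelevant. The exact conditional variance asymptotics derived by GKK are of separate interest for marginal expected shortfall, but the coverage theorem does not need them.

## Appendix A. Proofs

### A.1. Main results

We first deduce the results of section 4 from those of sections 3 and 5, which are proved afterwards.

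For $j\ge2$, changing the sign of $X_j$ preserves the law of $\mathbf X$ under $\mathbb P_t$. Hence $\mathbb E_tX_j=0$ for $j\ge2$. When second moments exist, the coordinates of $\mathbf X$ are also uncorrelated under $\mathbb P_t$.

*Proof of Proposition 1.* The unique point of least norm in $\{x_1\ge t\}$ is $(t,0,\dots,0)^\top$. So (C1)–(C3) give $\mathbf z^*(\ell)=t\,\mathbf b$ for large $\ell$, while $\bar{\mathbf z}(\ell)=(\mathbb E_tX_1)\,\mathbf b$.

Put $\tau(r)=\mathbb E[T_r]$. By (4),
$$
\kappa_\ell^{-1}=1+t^{-\alpha}\,\mathbb E_t\big[U^\alpha\,\tau(t/U)\big].
$$
By Lemma 2, $\tau(t/u)\to\mathbb E[T]$ uniformly in $u\in(0,1]$. The right side therefore tends to $1$ if $\alpha>0$, and to $1+\mathbb E[T]=\nu/(\nu-1)$ if $\alpha=0$. $\square$

*Proof of Theorem 1.* Fix an admissible $q\in(2,4]$ and let $t$ be large. Put $\eta_j=(X_j-\mathbb E_tX_j)/\mathrm{sd}_t(X_j)$. Under $\mathbb P_t$, the vector $\boldsymbol\eta$ has mean zero and identity covariance, and $\|\eta_j\|_q\le K$ by Proposition 2.

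By (1), $\mathbf Z-\bar{\mathbf z}(\ell)=\mathbf M\boldsymbol\eta$, where $\mathbf M=\mathbf B\,\mathrm{diag}(\mathrm{sd}_t(X_j))$ has rank $d$. Set
$$
\boldsymbol\xi=(\mathbf M\mathbf M^\top)^{-1/2}\big(\mathbf Z-\bar{\mathbf z}(\ell)\big)=(\mathbf M\mathbf M^\top)^{-1/2}\mathbf M\,\boldsymbol\eta .
$$
The matrix acting on $\boldsymbol\eta$ has orthonormal rows. So $\boldsymbol\xi$ has mean zero and identity covariance, and $\|\boldsymbol\xi\|\le\|\boldsymbol\eta\|$. In particular, $\mathbb E_t\|\boldsymbol\xi\|^q\le(mK)^q$.

Lemma 1 and affine invariance give (2). By Proposition 1, $\kappa_\ell^{-1}\mathbf z^*(\ell)=\bar{\mathbf z}(\ell)$, so the event in (3) is $\{-2\log\mathcal R_\ell(\bar{\mathbf z}(\ell))\le x_\gamma\}$. Its probability tends to $1-\gamma$. $\square$

### A.2. The excess of the radius

*Proof of Lemma 2.* Let $(V,v)=(R,r)$ in the $\mathsf{RV}$ case and $(V,v)=(e^{R^\alpha},e^{r^\alpha})$ in the $\mathsf{ERV}$ case. Let $W_r$ have the law of $V/v$ given $V\ge v$. By definition, $\mathbb P(W_r\ge x)\to x^{-\nu}$ for $x\ge1$.

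If $0<p<\nu$, then $\mathbb P(V\ge2v)\le2^{-p}\,\mathbb P(V\ge v)$ for all large $v$. Iterating gives $\mathbb P(W_r\ge x)\le(x/2)^{-p}$ for all $x\ge1$ and all large $r$. So each moment of $W_r$ of order less than $\nu$ stays bounded as $r\to\infty$.

In the $\mathsf{RV}$ case, $T_r=W_r-1\Rightarrow T$. In the $\mathsf{ERV}$ case, $H_r=\log W_r$ has the law of $R^\alpha-r^\alpha$ given $R\ge r$, and it converges in law to an exponential variable of rate $\nu$. By the mean value theorem, for some $\theta\in[0,1]$,
$$
T_r=r^\alpha\Big[\big(1+r^{-\alpha}H_r\big)^{1/\alpha}-1\Big]=\frac{H_r}{\alpha}\big(1+\theta r^{-\alpha}H_r\big)^{1/\alpha-1}.
$$
Hence $T_r\Rightarrow T$ again, and $T_r\le\alpha^{-1}(1+\log W_r)^{1+1/\alpha}$ for $r\ge1$.

In both cases every admissible moment of $T_r$ stays bounded. Applying this to an admissible exponent larger than $q$ shows that $T_r^q$ is uniformly integrable for large $r$. Its mean therefore converges to $\mathbb E[T^q]$. $\square$

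### A.3. Conditional moments

*Proof of Lemma 3.* On a circle $(x,y)=(s\cos\theta,s\sin\theta)$, the function $(x-t)_+\,y|y|^{q-2}$ is periodic and Lipschitz in $\theta$. Since $x'=-y$ and $y'=x$, its derivative is, almost everywhere,
$$
\big[(q-1)\,x(x-t)|y|^{q-2}-|y|^q\big]\,\mathbb 1_{\{x\ge t\}} .
$$
This expression thus averages to zero on every circle about the origin. The law of $(X_1,X_j)$ is rotation invariant, so it is a mixture of uniform laws on such circles. At $(X_1,X_j)$ both terms are bounded by multiples of $R^q$, so we may take expectations. Dividing by $\mathbb P(X_1\ge t)$ gives (5). $\square$

*Proof of Proposition 2.* By Lemma 2 there are constants $0<c\le C$ such that, for all large $r$, $(\mathbb E[T_r^q])^{1/q}\le C$ and both the mean and the standard deviation of $T_r$ are at least $c$.

Conditioning on a large loss favours large values of $U$. Indeed,
$$
\mathbb P(X_1\ge t\mid U\ge\tfrac12)\ \ge\ \mathbb P(R\ge2t)\ \ge\ \mathbb P(X_1\ge t\mid U<\tfrac12),
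$$
so Bayes' rule gives $\mathbb P_t(U\ge\frac12)\ge p_0$, where $p_0=\mathbb P(U\ge\frac12)>0$.

Put $a=t^{1-\alpha}$. For large $t$, (4) now yields
$$
\|\Delta\|_q\le Ca,\qquad \mathbb E_t\Delta\ge p_0\,2^{-\alpha}ca,\qquad \mathbb V_t(\Delta)\ge\mathbb E_t\big[\mathbb V_t(\Delta\mid U)\big]\ge p_0\,(2^{-\alpha}ca)^2 .
$$
With $K_0=2^\alpha C/(p_0c)\ge1$, it follows that
$$
0<\|\Delta\|_q\le K_0\min\{\mathbb E_t\Delta,\ \mathrm{sd}_t(\Delta)\}<\infty. \tag{6}
$$
This settles $j=1$, since $\|X_1-\mathbb E_tX_1\|_q\le2\|\Delta\|_q$.

Let $j\ge2$. Lemma 2 shows that $\mathbb E[R^q]<\infty$, so Lemma 3 applies. It gives
$$
\mathbb V_t(X_j)=\mathbb E_t[X_1\Delta]=t\,\mathbb E_t\Delta+\mathbb E_t[\Delta^2]>0 .
$$
Hölder's inequality in (5) gives $\|X_j\|_q^q\le(q-1)\|X_1\Delta\|_{q/2}\|X_j\|_q^{q-2}$. Dividing by $\|X_j\|_q^{q-2}$ and using (6), we obtain
$$
\|X_j\|_q^2\le(q-1)\big(t\|\Delta\|_q+\|\Delta\|_q^2\big)\le(q-1)K_0^2\,\mathbb V_t(X_j). \qquad\square
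$$

### A.4. Empirical likelihood by least squares

*Proof of Lemma 1.* Write $n=n_\ell$, $\mathbf s=\sum_i\boldsymbol\xi_i$ and $\mathbf G=\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^\top$. The moment bound gives
$$
n^{-1/2}\mathbf s\Rightarrow N(\mathbf 0,\mathbf I),\qquad n^{-1/2}\max_i\|\boldsymbol\xi_i\|\overset{p}{\to}0,\qquad n^{-1}\mathbf G\overset{p}{\to}\mathbf I. \tag{7}
$$
The first limit is Lyapunov's theorem. The second follows from a union bound and Markov's inequality. For the third, the second limit lets us discard the terms with $\|\boldsymbol\xi_i\|>\sqrt n$. Each entry of $n^{-1}\mathbf G$ then has absolute bias and variance at most $Cn^{1-q/2}$.

When $\mathbf G$ is invertible, define
$$
h_i=\mathbf s^\top\mathbf G^{-1}\boldsymbol\xi_i,\qquad Q=\mathbf s^\top\mathbf G^{-1}\mathbf s,\qquad \delta=\max_i|h_i|.
$$
The $h_i$ are the fitted values in the regression of the constant $1$ on the $\boldsymbol\xi_i$. Direct substitution gives
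$$
\sum_ih_i=\sum_ih_i^2=Q,\qquad \sum_i(1-h_i)\boldsymbol\xi_i=\mathbf 0. \tag{8}
$$
By (7), $\mathbf G$ is invertible with probability tending to one, $Q\Rightarrow\chi_d^2$, and $\delta\to0$ in probability. We may therefore work on the event $\delta\le\frac12$.

By (8), the weights $w_i=(1-h_i)/(n-Q)$ are positive and feasible for $\mathcal R(\mathbf 0)$. Hence
$$
\mathcal R(\mathbf 0)\ge(1-Q/n)^{-n}\prod_i(1-h_i)\ge e^{Q}\prod_i(1-h_i).
$$
Conversely, any feasible weights satisfy $\sum_iw_i(1+h_i)=1$. The arithmetic–geometric mean inequality then gives $\prod_inw_i(1+h_i)\le1$. Combining the two bounds,
$$
\sum_i\log(1+h_i)\ \le\ -\log\mathcal R(\mathbf 0)\ \le\ -Q-\sum_i\log(1-h_i).
$$
For $|x|\le\frac12$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. By (8), both bounds are thus within $\sum_i|h_i|^3\le\delta Q$ of $Q/2$. Therefore
$$
|-2\log\mathcal R(\mathbf 0)-Q|\le2\delta Q\overset{p}{\to}0 . \qquad\square
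$$

This completes the proof of Theorem 1.

## Appendix B. The role of the conventions

### B.1. Centring

Without (C1), $\mathbf z^*(\ell)=\boldsymbol\mu_Z+t\,\mathbf b$ and $\bar{\mathbf z}(\ell)=\boldsymbol\mu_Z+(\mathbb E_tX_1)\,\mathbf b$. Since $\mathbb E_tX_1>t$, these vectors are not proportional when $\boldsymbol\mu_Z$ and $\mathbf b$ are linearly independent. In general, then, the scaling must be about the centre. Theorem 1 applied to $\mathbf Z-\boldsymbol\mu_Z$ gives, for every $\boldsymbol\mu_Z$, the asymptotically valid region
$$
\boldsymbol\mu_Z+\kappa_\ell(\mathcal C_{1-\gamma,n_\ell}-\boldsymbol\mu_Z).
$$

### B.2. Monotonicity

Suppose that $\mathbf Y$ has a density $g(\rho(\mathbf y))$ on an affine space of dimension at least two. Any point of the loss region with $\rho>t$ lies on a cap of points of that region, all with the same density. A unique maximizer must therefore be the point with $\rho=t$, which forces $g(t)>g(r)$ for all $r>t$. Thus the monotonicity in (C2) is equivalent to the existence of a unique most likely outcome for all large $\ell$.

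A condition is also needed in dimension one. Add to a $t_\nu$ density spikes of height $2^{-k}$ at $\pm2^k$, narrow enough to preserve the tail class, and renormalize. For large $\ell$ the conditional mode lies in the first spike that meets the loss region, so $z^*(\ell)/\bar z(\ell)$ has no limit.

### B.3. The mode of the factors alone

Suppose that $L$ is not an affine function of $\mathbf Z$, so that $m=d+1$ and $\mathbf A$ is invertible. In place of (C3), one can maximize the density of $\mathbf Z$ alone given $L\ge\ell$. This is the literal reading of problem (RST) in GKK. Let $\mathbf z^\circ(\ell)$ be any such maximizer. All the conclusions carry over except the value of $\kappa$ in the $\mathsf{RV}$ case, which is then false in general.

**Proposition 3.** *Assume the tail and sampling hypotheses of Theorem 1, together with (C1) and (C2), and let $\mathbf A$ be invertible. For large $\ell$, $\mathbf z^\circ(\ell)=\kappa_\ell^\circ\bar{\mathbf z}(\ell)$ for some $\kappa_\ell^\circ\ge\kappa_\ell$, and (3) holds with $\mathbf z^\circ(\ell)$ and $\kappa_\ell^\circ$. In the $\mathsf{ERV}$ case one can take $\kappa_\ell^\circ\to1$. For the multivariate $t_\nu$ distribution with $\mathbf b\ne\mathbf 0$, $\liminf\kappa_\ell^\circ>(\nu-1)/\nu$.*

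*Proof.* Write $\mathbf B=(\mathbf b,\mathbf B_0)$. The matrix $\mathbf B_0$ is invertible, so $|\mathbf z|_0=\|\mathbf B_0^{-1}\mathbf z\|$ is a Euclidean norm. The conditional density of $\mathbf Z$ is proportional to
$$
\varphi(\mathbf z)=\int_t^\infty g\Big(\sqrt{y^2+|\mathbf z-y\mathbf b|_0^2}\Big)\,dy .
$$
If $\mathbf z$ is not on the ray $\{y\mathbf b:y\ge t\}$, its projection onto the ray is strictly closer to every point of the ray. By (C2), therefore, $\mathbf z^\circ(\ell)=s_\ell\mathbf b$ with $s_\ell\ge t$ for large $\ell$. Take $\kappa^\circ_\ell=s_\ell/\mathbb E_tX_1$. Coverage then follows from (2). If $\mathbf b=\mathbf 0$ we may take $s_\ell=t$, so assume from now on that $\beta=|\mathbf b|_0>0$.

Consider the $\mathsf{ERV}$ case. Let $\varepsilon>0$ and $s\ge(1+2\varepsilon)t$. For $y\ge t$, either $y\ge(1+\varepsilon)t$ or $s-y\ge\varepsilon t$. Hence, with $\lambda=\min\{1+\varepsilon,\sqrt{1+\beta^2\varepsilon^2}\}>1$,
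$$
\sqrt{y^2+\beta^2(s-y)^2}\ge\max\{y,\lambda t\}\ge(y+\lambda t)/2 .
$$
Put $J(r)=\int_r^\infty g(y)\,dy$ and $\lambda'=(1+\lambda)/2$. Then $\varphi(s\mathbf b)\le2J(\lambda't)$, whereas
$$
\varphi(t\mathbf b)\ge\int_t^\infty g\big(y+\beta(y-t)\big)\,dy=\frac{J(t)}{1+\beta}.
$$
The density of $R$ is proportional to $y^dg(y)$, and the weight $y^d$ is increasing. So, by Lemma 2,
$$
\frac{J(\lambda't)}{J(t)}\le\mathbb P(R\ge\lambda't\mid R\ge t)=\mathbb P\big(T_t\ge(\lambda'-1)t^\alpha\big)\to0 .
$$
For large $t$, no such $s$ gives a maximizer. Thus $s_\ell/t\to1$ and $\kappa_\ell^\circ\to1$.

For the $t_\nu$ distribution we may take $g(r)=(\nu+r^2)^{-k}$, up to a constant, with $k=(\nu+d+1)/2$. Substituting $y=tw$ shows that, uniformly in $v$,
$$
t^{2k-1}\varphi(tv\mathbf b)\to\Phi(v)=\int_1^\infty\big(w^2+\beta^2(v-w)^2\big)^{-k}\,dw .
$$
Differentiation under the integral gives $\Phi'(1)>0$. So $\Phi$ is bounded away from its supremum near $v=1$, and $\liminf s_\ell/t>1$. Since $\kappa_\ell^\circ=(s_\ell/t)\kappa_\ell$, the last claim follows from Proposition 1. $\square$
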